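# THE WORST-CASE DEPENDENCE WHICH A LOSSLESS NET MUST LEAVE AMONG ITS OUTPUTS

Claude

*Autonomous unpublished manuscript*

Horibe [1] based pattern recognition on a net which loses no information and whose binary outputs are independent under every category. This paper determines, up to an absolute additive constant, how closely the two demands can be met together in the worst case over the categories. The net may be probabilistic, may be designed for the given categories, and has at least twice as many outputs as inputs. In a polynomial range of sizes we also find the exact constant.

## 1. Review of the recognition problem.

A *pattern* $X\in F=\{0,1\}^n$ and its *category* $\kappa\in\{1,\dots,K\}$ have an arbitrary joint distribution. A *net* is a channel from $F$ to $\{0,1\}^N$, with output $Y=(Y_1,\dots,Y_N)$. It is *lossless* if the output distributions of distinct patterns have disjoint supports. A deterministic lossless net is a one-to-one mapping. Probabilistic ones are admitted in section 10 of [1].

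The recognition method of [1], now called naive Bayes, stores the $KN$ probabilities $P(Y_l=1\mid\kappa=k)$ and multiplies as if the outputs were independent. The mean Kullback–Leibler divergence of the true output distribution from this product is

$$T(Y|\kappa)=\sum_l H(Y_l|\kappa)-H(Y|\kappa).$$

By the chain rule, it also bounds the mean divergence between the true and the computed a posteriori probabilities. The independence estimate in [1] concerns a fixed number of outputs, whereas the product uses all $N$ of them. We therefore study

$$\Delta(n,K,N)=\sup_{(\kappa,X)}\ \inf_{\text{lossless nets}}T(Y|\kappa).$$

Logarithms are natural, and $\log^+=\max(\log,0)$. Our main object is to prove that, for $n,K\ge2$ and $N\ge2n$,

$$\Delta(n,K,N)=\log^+\min\Big\{\frac{2^n}{N},\ \frac{K}{\log KN}\Big\}+O(1).\tag{1}$$

If moreover $K\to\infty$, $KN\le2^n$, $N\le K^{O(1)}$ and $N/(\log K)^2\to\infty$, then

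$$\Delta(n,K,N)=\log\frac{K}{\log KN}-1+o(1).\tag{2}$$

In this range, independence is asymptotically the best hypothesis one can make about the outputs. No model fixed in advance and specified by $(KN)^{1+o(1)}$ bits has a smaller worst case, up to $o(1)$, provided that $2^n$ is at least this number of bits. If the number of outputs is unlimited, the supremum over all $n$, $K$ and distributions is exactly 1.

For a single distribution the problem is that of Barlow's factorial codes [2], developed in [3]. The quantity $T(Y|\kappa)$ appears as a training criterion in [4], and [5] proves uniqueness results for conditionally independent representations which are assumed to exist. The information lost by merging patterns into cells is studied in [6], and the related coverings of the simplex in [7]. We know of no earlier lower bound on the cost of serving several categories by one arbitrary lossless net.

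We borrow homophonic substitution [8] in section 3, the PAC-Bayesian change of measure [9] in section 4, and the method of channel resolvability [10], [11] in section 6.

## 2. Assumptions and elementary relations.

Through section 6 we make the following assumption.

**ASSUMPTION.** $n\ge2$, $K\ge2$ and $N\ge2n$.

Put $M=2^n$, $t=\log KN$, $\pi_k=P(\kappa=k)$ and $p_k(x)=P(\kappa=k\mid X=x)$. Categories of probability zero are ignored, and conditional distributions on null events are chosen arbitrarily. We write $D$ for divergence, $d(a\|b)$ for the divergence of two Bernoulli distributions, and $U$ for the uniform distribution on binary words. Bits are sometimes written as $\pm1$.

The quantity $T(Y)=\sum H(Y_l)-H(Y)$ is the least divergence of the law of $Y$ from a product distribution. Hence it does not increase when outputs are deleted, or when disjoint groups of outputs are each replaced by a function of the group. From the definitions,

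$$T(Y|\kappa)=I(\kappa;Y)+T(Y)-\sum_l I(\kappa;Y_l).\tag{3}$$

The same identity with $X$ in place of $\kappa$ gives

$$\sum_l I(X;Y_l)\le T(Y)+I(X;Y).\tag{4}$$

We shall use the Donsker–Varadhan inequality

$$E_\mu g\le D(\mu\|\nu)+\log E_\nu e^g,\tag{5}$$

and its consequence for an event $G$ with $\nu(G)\le\beta<1$:

$$\mu(G)\log(1/\beta)\le D(\mu\|\nu)+\log2.\tag{6}$$

## 3. Completion of a channel to a lossless net.

Let $Z$ be the output of any channel from $F$ to $m$ bits, and define its *defect*

$$\Gamma(Z)=T(Z|\kappa)+I(\kappa;X|Z)=I(\kappa;X)+\sum_lH(Z_l|\kappa)-H(Z).$$

For any product distributions $Q_1,\dots,Q_K$ we have

$$\Gamma(Z)\le I(\kappa;X)-E\log\frac{Q_\kappa(Z)}{U(Z)}+D(P_Z\|U).\tag{7}$$

A simple example is a *cell code*. Here $V$ is a function of $X$ with values in $\{1,\dots,m\}$, and $Z_l$ indicates the event $V=l$. Since $-\sum(1-a_l)\log(1-a_l)\le1$ for every probability vector $(a_l)$, we have $T(Z|\kappa)\le1$. Consequently, for any probability vectors $q_1,\dots,q_m$ on the categories,

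$$\Gamma(Z)\le1+I(\kappa;X|V)\le1+E\,D(p(X)\|q_V).\tag{8}$$

Now take any $Z$ and an integer $j\ge1$. For each value $z$, assign to the patterns disjoint sets of binary words of length $n+j$. The set of $x$ is to have

$$a(x,z)=1+\lfloor(2^{n+j}-2^n)P(x|z)\rfloor$$

elements, which is possible because these numbers sum to at most $2^{n+j}$. Let $Y$ consist of $Z$ followed by a uniformly chosen word from the set of $X$. This net is lossless, and

$$H(Y|\kappa)=H(Z|\kappa)+H(X|Z,\kappa)+E\log a(X,Z).$$

The last term is at least $\log(2^{n+j}-2^n)-H(X|Z)$, and each new output has entropy at most $\log2$. Hence $T(Y|\kappa)\le\Gamma(Z)-\log(1-2^{-j})$. Constant outputs may be added freely, so we have

**LEMMA 1.** *If $Z$ has $m$ bits and $N\ge m+n+j$, there is a lossless net with $N$ outputs such that $T(Y|\kappa)\le\Gamma(Z)+2^{1-j}$. In particular, $m=0$ gives $\Delta\le\log K+1$.*

## 4. Categories obtained by random connections.

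We construct categories which resist every net. Take positive integers $s,b$, $M_0\le M$ and $K_0\le K$ with $A=sM_0=bK_0$. Make $s$ copies of each of $M_0$ patterns, and distribute the $A$ copies uniformly at random among $K_0$ categories, $b$ to each. Let $(\kappa,X)$ be the category and pattern of a uniformly chosen copy. Both are uniform, and $I(\kappa;X)\ge\log(K_0/s)$.

For a labelling $y\in\{0,1\}^{M_0}$ of the patterns, let $\bar y$ be its mean and $\bar y_k$ its mean over the copies in category $k$. Put

$$\Phi(y)=b\sum_kd(\bar y_k\|\bar y).$$

Fix $y$ and $0<\lambda<1$. If the $A$ places received independent Bernoulli$(\bar y)$ labels, Chernoff's bound would give $P(b\,d(\bar y_k\|\bar y)\ge u)\le2e^{-u}$. Hence we would have

$$Ee^{\lambda b\,d(\bar y_k\|\bar y)}\le c_\lambda=\frac{1+\lambda}{1-\lambda}.$$

The actual labels are such independent labels conditioned on having sum $A\bar y$. This is the most probable sum, so its probability is at least $1/(A+1)$. Therefore $Ee^{\lambda\Phi(y)}\le(A+1)c_\lambda^{K_0}$.

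Let $\nu$ choose the number of ones of $y$ uniformly, and then their positions uniformly. We can fix the connections so that

$$E_\nu e^{\lambda\Phi}\le(A+1)c_\lambda^{K_0}.$$

Consider any output $Y_l$ of any net. Let $\mu$ label the patterns independently, giving $x$ the label 1 with probability $P(Y_l=1|x)$. Every law with independent identically distributed labels is at most $(M_0+1)\nu$ pointwise. Thus

$$D(\mu\|\nu)\le M_0I(X;Y_l)+\log(M_0+1).$$

Joint convexity of $d$ gives $E_\mu\Phi\ge A\,I(\kappa;Y_l)$. By (5),

$$I(\kappa;Y_l)\le\frac{I(X;Y_l)}{\lambda s}+\frac1{\lambda b}\Big(\log c_\lambda+\frac{2\log(A+1)}{K_0}\Big).$$

Suppose $\lambda s\ge1$. We sum over $l$ and use (3) and (4). The coefficient of $T(Y)$ is nonnegative, so every net satisfies

$$T(Y|\kappa)\ge I(\kappa;Y)-\frac{\log M_0}{\lambda s}-\frac N{\lambda b}\Big(\log c_\lambda+\frac{2\log(A+1)}{K_0}\Big).\tag{9}$$

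For a lossless net, $I(\kappa;Y)=I(\kappa;X)$. We put $s=\lceil t\rceil+1\le2t$ and make two choices of the other parameters.

First let $r=\lfloor\min(M/N,K/s)\rfloor$. If $r\ge1$, take $M_0=rN$, $K_0=rs$, $b=N$ and $\lambda=1/2$. Then $\log M_0\le s$ and $\log(A+1)\le s\le K_0$, so (9) gives

$$T(Y|\kappa)\ge\log r-9\tag{10}$$

for every lossless net. Here $r\ge\frac14\min(M/N,K/t)$. If $r=0$, this minimum is less than 2.

Secondly, if $M\ge KN$, take $M_0=KN$, $K_0=K$, $b=sN$ and $\lambda=1-1/s$. Then $\lambda s\ge t$ and $c_\lambda\le2s$, and every lossless net satisfies

$$T(Y|\kappa)\ge\log\frac Ks-1-\frac1t\Big(\log2s+\frac{2\log(sKN+1)}K\Big).$$

We have proved

**LEMMA 2.** *$\Delta\ge\log^+\min(M/N,K/t)-11$. If $M\ge KN$ and $K\to\infty$, then $\Delta\ge\log(K/t)-1-o(1)$.*

## 5. Three rough constructions.

Put $m_0=N-n-1$, so that $m_0\ge N/4$ and $m_0\ge n/2$. By Lemma 1 with $j=1$, it suffices to find a channel with at most $m_0$ outputs and small defect.

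(A) Divide $F$ into $m_0$ cells of at most $\lceil M/m_0\rceil$ patterns each. By (8), $\Delta\le\log^+(M/N)+O(1)$.

(B) Suppose $N\ge K$. Let $q_1$ be the uniform vector, and draw $q_2,\dots,q_{m_0}$ independently and uniformly from the probability simplex. Put $\beta=1-N^{-1/(2K)}$, so that $1/\beta\le1+2K/\log N$.

For fixed $p$, the set $\{q:q\ge\beta p\}$ is a copy of the simplex scaled by $1-\beta$. Its probability is therefore at least $N^{-1/2}$, and

$$E\min_iD(p\|q_i)\le\log(1/\beta)+e^{-(m_0-1)/\sqrt N}\log K.$$

The last term is bounded, since $K\le N$. Let $V$ select the nearest $q_i$ to $p(X)$. As $\log N\ge t/2$, (8) gives $\Delta\le\log^+(K/t)+O(1)$.

(C) Suppose $N<K$. If $K>M^2$, then $K/t\ge\sqrt K/2\ge M/N$, and (A) suffices. Otherwise put $m=\lfloor\frac14\log_2K\rfloor\le m_0$. We may suppose $m\ge4$, since bounded $K$ is covered by Lemma 1. Define

$$S(x)=\{k:p_k(x)\ge1/m,\ \pi_k\le m/K\},\qquad h(x)=\sum_{k\in S(x)}p_k(x)^2.$$

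For every $k$,

$$\frac{p_k(x)}{\pi_k}\le\frac Km\Big(1+\frac1{K\pi_k}\Big)\big(1+mp_k(x)1_{k\in S(x)}\big).$$

Jensen's inequality therefore gives

$$I(\kappa;X)\le\log(2K/m)+E\log(1+mh(X)).$$

Take independent fair signs $c_{kl}$, $l\le m$. Let $Z_l$ be the sign of $\sum_{k\in S(X)}p_k(X)c_{kl}$, with ties decided by a fair coin. Put $Q_k(z)=\prod_l\frac12(1+c_{kl}z_l/\sqrt m)$.

We use $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, and Khintchine's inequality $E|\sum a_kc_k|\ge(\sum a_k^2/3)^{1/2}$. Averaging also over the signs, we get

$$E\log\frac{Q_\kappa(Z)}{U(Z)}\ge E\sqrt{mh(X)/3}-1.$$

Let $X'$ be an independent copy of $X$, with output $Z'$ from the same channel. By Markov's inequality, $S(X)$ and $S(X')$ meet with probability at most $m^3/K$. When they are disjoint, $Z$ and $Z'$ are independent and uniform after averaging over the signs. Since $D(P_Z\|U)\le\log(2^mP(Z=Z'))$, its mean is at most

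$$\log(1+2^mm^3/K)\le\log2.$$

The function $\log(1+u)-\sqrt{u/3}$ is bounded above. Hence (7) gives $\Gamma(Z)\le\log(K/m)+O(1)$ for some choice of signs. Finally, $t\le2\log K=O(m)$.

Together the three constructions give

**LEMMA 3.** *$\Delta\le\log^+\min(M/N,K/t)+O(1)$, with an absolute constant.*

## 6. A net which attains the exact constant.

Now let $K\to\infty$, with $t\le a\log K$ for a fixed $a$, and $N/t^2\to\infty$. All estimates will be uniform in the distribution of $(\kappa,X)$. We use Lemma 1 with $m=j=\lfloor N/4\rfloor$, so that completion costs $o(1)$.

The idea is a dichotomy. If the a posteriori vectors cluster, a cell code is better than we need. If they do not, we can superpose weak signals for the likely categories while the output as a whole remains almost uniform.

Fix $0<\varepsilon<1/2$, and put

$$\gamma=(1-\varepsilon)t,\qquad\alpha=\frac1{4a},\qquad J=\lceil e^{(1-\varepsilon^2/2)t}\rceil,\qquad\eta=(\log K)^{-1/2}.$$

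In this section let

$$S(x)=\Big\{k:p_k(x)\ge\frac1{8t},\ \pi_k\le\frac{t^2}K\Big\},\qquad v_k(x)=\sqrt{p_k(x)}\,1_{k\in S(x)}.$$

Thus $|S(x)|\le8t$ and $\|v(x)\|_2\le1$. Call $x'$ a *neighbour* of $x$ if $\langle v(x),v(x')\rangle\ge\alpha$. Call $x$ *crowded* if its neighbours have total probability at least $1/J$.

*Case 1: the crowded patterns have probability at least $\eta$.*

A sample of $J$ independent patterns contains a neighbour of a given crowded pattern with probability greater than $1/2$. We can therefore fix $x_1,\dots,x_J$ so that $X$ has a neighbour among them with probability at least $\eta/2$. If $x_i$ is a neighbour of $x$, the Cauchy–Schwarz inequality gives

$$\sum_{k\in S(x_i)}p_k(x)\ge\alpha^2.$$

Divide the indices into $m$ groups of size at most $\lceil J/m\rceil$. Let $V$ be the group of the first neighbour of $X$, or group 1 if there is none. Let $G_w$ be the union of the sets $S(x_i)$ in group $w$. Then $P(\kappa\in G_V)\ge\alpha^2\eta/2$. On the other hand, for large $K$ and every $w$,

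$$\pi(G_w)\le\lceil J/m\rceil\,8t^3/K\le K^{-\varepsilon^2/4}.$$

Apply (6) to the joint law of $(\kappa,V)$ and the product of its marginals. This gives

$$I(\kappa;V)\ge\frac{\alpha^2\varepsilon^2}8\sqrt{\log K}-\log2.$$

By (8), $\Gamma(Z)\le1+\log K-I(\kappa;V)$. This is less than $\log(K/t)-1$ for large $K$.

*Case 2: the crowded patterns have probability less than $\eta$.*

Put $u(x)=0$ if $x$ is crowded, and $u(x)=v(x)$ otherwise. With independent fair signs $c_{kl}$, define

$$\xi_l(x)=\sum_kc_{kl}u_k(x),\qquad\delta=\sqrt{2\gamma/m},\qquad\theta=\sqrt{2/m}.$$

We have $\delta|\xi_l(x)|\le4t/\sqrt m=o(1)$. Take the channel and the product distributions

$$P(z|x)=U(z)L_x(z),\qquad L_x(z)=\prod_l(1+\delta\xi_l(x)z_l),$$

$$Q_k(z)=U(z)\prod_l(1+\theta c_{kl}z_l).$$

We estimate the three terms of (7), averaged over the signs.

For the first term put $\rho_k=1/(K\pi_k)+t^{-1/2}$. Then $E\log\rho_\kappa\le\log(1+t^{-1/2})$. If $x$ is not crowded and $K$ is large, then

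$$\log\frac{p_k(x)}{\pi_k}\le\log\frac{K\rho_k}\gamma+2\sqrt\gamma\,u_k(x)-2.$$

For $k\in S(x)$ this follows from $\log w\le2\sqrt w-2$, with $w=\gamma p_k(x)$. If $p_k(x)<1/(8t)$, it follows from $\gamma p_k(x)<e^{-2}$. If $\pi_k>t^2/K$, it follows from $p_k(x)/\pi_k\le t^{-1/2}K\rho_k/\gamma$.

For a crowded pattern the same inequality holds with $\log t+2$ added on the right. Since $\eta\log t\to0$,

$$I(\kappa;X)\le\log(K/\gamma)+2\sqrt\gamma\,Eu_\kappa(X)-2+o(1).\tag{11}$$

For the second term, note that $E(c_{kl}Z_l\mid X=x)=\delta u_k(x)$. For $w=\pm1$ we have $\log(1+\theta w)=\frac12\log(1-\theta^2)+w\operatorname{artanh}\theta$. Hence

$$E\log\frac{Q_\kappa(Z)}{U(Z)}\ge2\sqrt\gamma\,Eu_\kappa(X)-1-o(1).\tag{12}$$

For the third term, let $E_0$ denote the mean over the signs and an independent uniform $z$. Since $E\xi_l(x)\xi_l(x')=\langle u(x),u(x')\rangle$,

$$E_0L_xL_{x'}=(1+\delta^2\langle u(x),u(x')\rangle)^m\le e^{2t\langle u(x),u(x')\rangle}.$$

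Taylor's formula for $(1+w)^{1+\varepsilon}$ at $w=o(1)$ gives, uniformly in $x$,

$$E_0L_x^{1+\varepsilon}\le\Theta=\exp\{\varepsilon(1-\varepsilon^2+o(1))t\}.$$

For each $x$, split

$$P_Z/U=\sum_{x'}P(x')L_{x'}=L'_x+L''_x,$$

where $L''_x$ contains the terms with $\langle u(x),u(x')\rangle\ge\alpha$. These $x'$ have total probability at most $1/J$. The inequalities of Hölder and Minkowski give

$$E_0L_x(L''_x)^\varepsilon\le\|L_x\|_{1+\varepsilon}\|L''_x\|_{1+\varepsilon}^\varepsilon\le\Theta J^{-\varepsilon}=o(1).$$

By Markov's inequality, $S(X)$ meets $S(x)$ with probability at most $64t^4/K$. Also $e^{2t\alpha}\le\sqrt K$. Thus

$$E_0L_xL'_x\le1+64t^4/\sqrt K=1+o(1).$$

Weighting the expectation $E_XE_0$ by $L_X$ gives a probability measure. By Jensen's inequality for this measure, and subadditivity of $w^\varepsilon$,

$$E\,D(P_Z\|U)=E_XE_0L_X\log(L'_X+L''_X)\le\frac1\varepsilon\log\Big\{(E_XE_0L_XL'_X)^\varepsilon+E_XE_0L_X(L''_X)^\varepsilon\Big\}\le o(1).$$

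When (11) and (12) are inserted in (7), the terms containing $u$ cancel. Some choice of signs therefore gives $\Gamma(Z)\le\log(K/\gamma)-1+o(1)$. Letting $\varepsilon\to0$, we obtain

**LEMMA 4.** *If $K\to\infty$, $N\le K^{O(1)}$ and $N/(\log K)^2\to\infty$, then $\Delta\le\log(K/t)-1+o(1)$.*

## 7. Comparison with dependent output models.

One might hope to do better by allowing dependence among the outputs. Define a *model* to be any finite nonempty set of $K$-tuples $Q=(Q_1,\dots,Q_K)$ of distributions, each tuple on some measurable space. Its *loss* on $(\kappa,X)$ is the infimum of

$$\sum_k\pi_kD(P_{Y|k}\|Q_k)$$

over its tuples and over all lossless channels into their spaces. Here lossless means that the output laws $W_x$ are mutually singular. Suppose that the model has at most $e^B$ tuples, where $B\ge K\ge2$ is an integer.

First take $B$ equally likely patterns, and put $s=\lceil\log B\rceil$. Each pattern $x$ draws $s$ independent uniform categories $k(x,1),\dots,k(x,s)$. Given $X=x$, let $\kappa$ be a uniformly chosen term of this list. For a tuple $Q$ put

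$$\bar Q=\frac1K\sum_kQ_k,\qquad r_k=\frac{dQ_k}{d\bar Q},\qquad A_x(Q)=\int\prod_{i=1}^sr_{k(x,i)}\,d\bar Q.$$

For fixed $Q$, the $A_x(Q)$ are independent with mean 1. Hence

$$E\max_Q\sum_x\log A_x(Q)\le\log\sum_QE\prod_xA_x(Q)\le B.$$

Bounding divergence by $\chi^2$ also gives $E(\log K-H(\kappa))\le K/(Bs)\le1/s$. We can therefore fix the lists so that, for every $Q$,

$$\frac1{Bs}\sum_x\log A_x(Q)+\log K-H(\kappa)\le\frac2s.\tag{13}$$

Take any tuple and any lossless channel for which the divergence is finite. That divergence equals

$$I(\kappa;X)+D(P_Y\|\bar Q)-E\log r_\kappa(Y).$$

Apply (5) to $W_x$, $\bar Q$ and $g=\sum_i\log r_{k(x,i)}$, and average over $x$. This gives

$$s\,E\log r_\kappa(Y)\le\log B+D(P_Y\|\bar Q)+\frac1B\sum_x\log A_x(Q).$$

Together with (13) and $I(\kappa;X)\ge H(\kappa)-\log s$, this proves

**LEMMA 5.** *For every such model there is a distribution of $(\kappa,X)$ on $B$ patterns on which its loss is at least $\log(K/s)-1-2/s$, where $s=\lceil\log B\rceil$.*

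The independence hypothesis gives a model of this kind after rounding. For each probability $q$, choose a multiple $q'$ of $N^{-2}$ between $(1-N^{-2})q$ and $(1-N^{-2})q+N^{-2}$. Neither $q$ nor $1-q$ is reduced by more than the factor $1-N^{-2}$, so the loss grows by at most $2/N$. There are $(N^2+1)^{KN}$ rounded tuples.

A comparison is also possible for each individual distribution of $(\kappa,X)$. Draw independent patterns $x_1,\dots,x_m$ from it. In the *sample problem*, the pattern is a uniform index $i\le m$, and the category has conditional law $p(x_i)$. Let $\ell_m$ be the expected loss of the model on the sample problem.

For a tuple $Q$ now put $\bar Q=\sum\pi_kQ_k$, and let $q(y)$ be the a posteriori vector determined by $\pi$ and $Q$. With $y_1,\dots,y_J$ independent of law $\bar Q$, define

$$\phi_Q(p)=E\min\{\log K,\ D(p\|q(y_1)),\dots,D(p\|q(y_J))\}.$$

Consider a lossless channel $(W_i)$ for the sample problem, with finite divergence $\ell$ from $Q$. Let $\bar W$ be its output law and $\hat\pi$ the law of the category. The chain rule gives

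$$\ell+D(\hat\pi\|\pi)=D(\bar W\|\bar Q)+\frac1m\sum_i\int D(p(x_i)\|q(y))\,W_i(dy).$$

Let $G=\{d\bar W/d\bar Q\le eK\}$. The function $w\log w-w+1$ is nonnegative, and is at least $w\log K$ for $w>eK$. Therefore $\bar W(G^c)\log K\le D(\bar W\|\bar Q)$.

On $G$ we have $W_i\le eKm\,\bar Q$. Accept each $y_j$ with probability $1_G(dW_i/d\bar Q)/(eKm)$, and put $\beta=e^{-J/(eKm)}$. Since $1-\beta^w\ge(1-\beta)w$ on $[0,1]$, the subprobability law of the first accepted point dominates $(1-\beta)W_i|_G$. Hence

$$\phi_Q(p(x_i))\le\int_GD(p(x_i)\|q(y))\,W_i(dy)+(W_i(G^c)+\beta)\log K.$$

The mean of the left side over $i$ is thus at most $\ell+D(\hat\pi\|\pi)+\beta\log K$.

The $\chi^2$ bound gives $E\,D(\hat\pi\|\pi)\le K/m$. There are at most $e^B$ functions $\phi_Q$, all with values in $[0,\log K]$. By Hoeffding's lemma, the largest excess of a true mean over its sample mean has expectation at most $\sqrt{B/(2m)}\log K$. Consequently

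$$\min_QE\phi_Q(p(X))\le\ell_m+K/m+\big(\beta+\sqrt{B/(2m)}\big)\log K.$$

Fix a minimizing $Q$ and points $y_j$ which do at least as well as the average. Use their vectors $q(y_j)$, together with the uniform vector, in (8). Take $J=\lceil eKm\log(K/\varepsilon)\rceil$, and apply Lemma 1 with $j=\lceil\log_2(2/\varepsilon)\rceil$. We obtain

**LEMMA 6.** *Let $0<\varepsilon<1$ and $m\ge B(1+\log K)^2/\varepsilon^2$. For every distribution of $(\kappa,X)$ there is a lossless net with $n+O(Km\log(K/\varepsilon))$ outputs such that $T(Y|\kappa)\le\ell_m+1+4\varepsilon$.*

## 8. The case of unlimited outputs.

The cell code with one output for each pattern is one-to-one and has $T(Y|\kappa)\le1$. We show that no number of outputs improves this constant.

Fix $r\ge2$ and let $n\to\infty$. Let the category be a uniform tuple $\kappa=(x_1,\dots,x_r)\in F^r$, and let $X=x_\iota$ for an independent uniform index $\iota$. Consider any lossless net with $T(Y|\kappa)\le1$. The estimates below do not depend on its number of outputs.

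Put $f_l(x)=P(Y_l=1|x)$ and $a_l=Ef_l(X)$. By deleting constant outputs and complementing others, we may suppose $0<a_l\le1/2$. With $c=1+\log r$,

$$\sum_lI(X;Y_l|\kappa)+T(Y|X)=T(Y|\kappa)+I(X;Y|\kappa)\le c.$$

Write $\bar f_l=r^{-1}\sum_if_l(x_i)$. Since $d(f\|g)\ge(\sqrt f-\sqrt g)^2$, we have $I(X;Y_l|\kappa)\ge E\big(\sqrt{f_l(x_1)}-\sqrt{\bar f_l}\big)^2$. Using also $E\sqrt{f_l(X)}\le\sqrt{a_l}$, we get

$$E\big(\sqrt{f_l(X)}-\sqrt{a_l}\big)^2\le E\big(\sqrt{f_l(x_1)}-\sqrt{f_l(x_2)}\big)^2\le4I(X;Y_l|\kappa).$$

The sum of the left side over $l$ is therefore at most $4c$.

Put $R=\sqrt n\ge4$ and $G(x)=\{l:f_l(x)>Ra_l\}$. For $l\in G(x)$ we have $(\sqrt{f_l(x)}-\sqrt{a_l})^2\ge Ra_l/4$. Hence

$$E\sum_{l\in G(X)}a_l\le16c/R.\tag{14}$$

For $l\notin G(x)$,

$$d(f_l(x)\|a_l)\le\frac{(f_l(x)-a_l)^2}{a_l(1-a_l)}\le5R\big(\sqrt{f_l(x)}-\sqrt{a_l}\big)^2.$$

Let $Q_0$ be the product of the Bernoulli$(a_l)$ laws. Given $X$, the outputs outside $G(X)$ thus have mean divergence at most $T(Y|X)+20Rc\le21Rc$ from the corresponding marginal of $Q_0$.

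Call $x$ *ordinary* if $\sum_{l\in G(x)}a_l\le1/2$. By (14), $X$ is ordinary with probability $1-o(1)$. Consider the event that $X$ is ordinary and that the outputs outside $G(X)$, extended by zeros on $G(X)$, form a possible output of $X$.

If those outputs were drawn from $Q_0$, this event would have probability at most $2/M$. Indeed, for ordinary $x$ the law $Q_0$ gives probability at least $1/2$ to zeros on $G(x)$, and the possible outputs of different patterns are disjoint. By (6), the true probability of the event is at most

$$\frac{21Rc+\log2}{\log(M/2)}=o(1).$$

It follows that, with probability $1-o(1)$, some output in $G(X)$ equals 1.

For $i\ne\iota$, the pattern $x_i$ is independent of $Y$. By (14), with probability $1-o(1)$ all outputs in these other sets $G(x_i)$ equal 0.

Given $\kappa$, let $Z_i$ be the disjunction of the outputs which belong to $G(x_i)$ and to no $G(x_h)$ with $h\ne i$. These groups are disjoint, so $T(Y|\kappa)\ge T(Z|\kappa)$. We have shown that $Z$ is the $\iota$-th unit vector with probability $1-o(1)$. Now $\iota$ is independent of $\kappa$, and $T$ is uniformly continuous on distributions on $\{0,1\}^r$. Therefore

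$$T(Z|\kappa)\to(r-1)\log\frac r{r-1}.$$

This limit tends to 1 as $r\to\infty$, and we have

**LEMMA 7.** *For every $\varepsilon>0$ there are $n$, $K$ and a distribution of $(\kappa,X)$ such that every lossless net, with any finite number of outputs, has $T(Y|\kappa)\ge1-\varepsilon$.*

The same example shows that the constant in Lemma 6 is sharp. Take the model with the single tuple $Q_k=P_{X|k}\otimes\mathrm{Unif}[0,1]$. In the sample problem, send $i$ to $x_i$ together with a uniform point of its own subinterval, dividing $[0,1]$ equally among indices with the same pattern. The loss is at most the divergence of the empirical pattern distribution from $P_X$, so $\ell_m\to0$.

Collecting Lemmas 2–7, we arrive at the following result.

**THEOREM.**

*(i) For $n,K\ge2$ and $N\ge2n$, formula (1) holds with an absolute error constant.*

*(ii) If also $K\to\infty$, $KN\le2^n$, $N\le K^{O(1)}$ and $N/(\log K)^2\to\infty$, then formula (2) holds.*

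*(iii) Under the hypotheses of (ii), let $B$ be an integer with $K\le B\le2^n$ and $B\le(KN)^{1+o(1)}$. Every model with at most $e^B$ tuples has worst-case loss at least $\Delta-o(1)$. The rounded independence model, which has $\exp\{(KN)^{1+o(1)}\}$ tuples, attains $\Delta+o(1)$.*

*(iv) When the number of outputs is unrestricted, the supremum of $\inf T(Y|\kappa)$ over all $n$, $K$ and distributions is 1, the infimum being over lossless nets. The constant 1 in Lemma 6 cannot be lowered, however many outputs are allowed.*

## 9. On the number of output lines.

Let $C$ be the error constant in (1), and let $N\ge2n$. To guarantee $\Delta\le\tau$ it is necessary that

$$N\ge\min\big\{2^ne^{-\tau-C},\ K^{-1}\exp(Ke^{-\tau-C})\big\}.$$

For $\tau\ge C$, the same condition with $-C$ replaced by $+C$ is sufficient. Thus bounded dependence requires, in the worst case, a number of outputs exponential in $\min(n,K)$.

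Suppose instead that $N=cn$ with $c\ge2$, a linear width as proposed in [1], and that $KN\le2^n$. Then $\Delta=\log^+(K/\log KN)+O(1)$. By Lemma 1, the value $\log K+1$ is already reached by a net which uses only the overall pattern distribution. Knowledge of the separate categories saves at most $\log\log KN+O(1)$ in the worst case.

Our lower bounds apply to deterministic and probabilistic nets alike. The general upper bounds use internal randomness, and we make no claim about the number of organs needed to realize them. The exact additive constant in (1) outside the range of (ii) is not determined here.

## 10. Nets chosen without knowledge of the categories.

The net of [1] is drawn before the categories are known. Take any probability distribution on lossless nets with $N\le2^n$ outputs. Apply (10) with $K$ so large that $r=\lfloor2^n/N\rfloor$, and average over the net. Some single category then satisfies

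$$E\,T(Y)\ge n\log2-\log N-10,$$

whatever the organs and the depth may be. For $N\ge2n$ this is sharp up to a constant. The cell code of section 5(A), followed by the binary address of the pattern within its cell, is a fixed one-to-one net with $T(Y)\le n\log2-\log N+O(1)$ for every pattern distribution.

The assumptions of [1] on the pattern space do not remove this obstruction. Restricting the admissible words only replaces $2^n$ by their number in section 4. To make repeated patterns rare, we may reserve $n'$ of the input points for independent fair bits. The probability that two independent patterns coincide is then at most $2^{-n'}$, while the lower bound decreases by only $n'\log2$.
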